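\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Ab}{{\mathbf A}}
\newcommand{\Bb}{{\mathbf B}}
\newcommand{\Fb}{{\mathbf F}}
\newcommand{\Gb}{{\mathbf G}}
\newcommand{\Hb}{{\mathbf H}}
\newcommand{\Ib}{{\mathbf I}}
\newcommand{\Pb}{{\mathbf P}}
\newcommand{\Rb}{{\mathbf R}}
\newcommand{\Vb}{{\mathbf V}}
\newcommand{\Wb}{{\mathbf W}}
\newcommand{\Xb}{{\mathbf X}}
\newcommand{\Yb}{{\mathbf Y}}
\newcommand{\Zb}{{\mathbf Z}}
\newcommand{\ab}{{\mathbf a}}
\newcommand{\gb}{{\mathbf g}}
\newcommand{\vb}{{\mathbf v}}
\newcommand{\xb}{{\mathbf x}}
\newcommand{\yb}{{\mathbf y}}
\newcommand{\vtheta}{{\boldsymbol\theta}}
\newcommand{\vphi}{{\boldsymbol\phi}}
\newcommand{\vPhi}{{\boldsymbol\Phi}}
\newcommand{\vTheta}{{\boldsymbol\Theta}}
\newcommand{\vSigma}{{\boldsymbol\Sigma}}
\newcommand{\vLambda}{{\boldsymbol\Lambda}}
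\newcommand{\E}{{\mathbb E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}

\title{Exact Joint Sparse Recovery from $k$ Measurements\\ and a Bounded Number of Snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In joint sparse recovery, $J$ signals of length $N$ share a support of size $k$ and are observed through one $M\times N$ matrix. Kim, Chang, Jung, Baron and Ye showed that the state evolution of approximate message passing reaches the optimal sampling rate as $J\to\infty$. For Gaussian amplitudes and iid sub-Gaussian matrices, we prove that $J=6.52\ln(N/k)+O(1)$ snapshots allow exact recovery, in polynomial time, from exactly $M=k$ measurements. At a fixed sparsity rate this number of snapshots is a constant. The support remains recoverable with $M\le k$ and noise level $\sigma$ if and only if $\sigma+(k-M)/M=o(k^{-2/J}/\ln N)$, for such a constant $J$. For Gaussian matrices we show that the number of snapshots is of optimal order, that two snapshots never suffice, and that three suffice when the sparsity rate is close to one.
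\end{abstract}

\section{Introduction}

Compressed sensing (CS)~\cite{CRT,Donoho} reconstructs a sparse signal from fewer linear measurements than it has entries. Its natural benchmark is an oracle that knows the support. For a signal with $k$ nonzero entries the oracle needs $k$ measurements, and no decoder can use fewer.

Distributed CS~\cite{DCS} approaches this benchmark by decoding several signals together. In the multiple measurement vector (MMV) problem, $J$ signals of length $N$ have a common support, and the same matrix gives a snapshot of $M$ measurements for each of them. MUSIC and rank aware pursuit succeed with $M=k+1$ when $J\ge k$~\cite{DE}. For smaller $J$, the guarantees for subspace and greedy methods ask for more measurements~\cite{KLY,LBJ,BD}. Thresholding of correlations finds the support with $M$ of order $k$ when $J$ is of order $\ln N$~\cite{GRSV,RMT}. With an independent matrix for each snapshot, Ramesh, Murthy and Tyagi~\cite{RMT} showed that this logarithm is necessary when $M/k$ stays below a constant less than one.

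Kim, Chang, Jung, Baron and Ye~\cite{KCJBY} extended approximate message passing (AMP)~\cite{DMM} to the MMV problem. They let $k/N\to\epsilon$ and $M/N\to\delta$, and for $J\to\infty$ they obtained the noiseless state evolution
\begin{equation}\label{eq:old}
c(i+1)=\frac{\epsilon}{\delta}\,\frac{c(i)}{1+c(i)} .
\end{equation}
Their recovery theorem~\cite[Theorem~3]{KCJBY} states that $c(i)\to0$ from every initial value if and only if $\delta\ge\epsilon$. Finite $J$ was later studied by the replica method and by state evolution~\cite{ZBK,HPGMD}. AMP with James--Stein shrinkage needs no prior and has a threshold that tends to $\epsilon$ as $J\to\infty$, both for block sparsity~\cite{DJoM} and, as Dey and Donoho recently showed, for the MMV problem~\cite{DD}. Spatially coupled matrices reach every $\delta>\epsilon$ with one snapshot~\cite{DJaM}. All of these results determine $M$ only up to $o(N)$, and they measure success by the normalized mean square error.

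This paper removes the limit $J\to\infty$ and the slack in $M$ together, and it obtains the signal exactly. We first derive a refinement procedure that corrects every sufficiently accurate support estimate, even at $M=k$, as soon as $J\ge3$ (Theorem~\ref{thm:refine}). Our main result follows: a polynomial-time decoder equals the oracle when $J\ge6.52\ln(N/k)+O(1)$ (Theorem~\ref{thm:main}). To our knowledge, earlier polynomial-time guarantees for iid matrices and continuous amplitudes with $M=k+O(1)$ all require $J\to\infty$. Next we prove that no decoder tolerates a larger order of noise or of missing measurements (Theorem~\ref{thm:window}), and that for Gaussian matrices none works with a smaller order of $J$ (Theorem~\ref{thm:snap}). Finally, we start the refinement from the AMP of~\cite{KCJBY} and obtain explicit snapshot numbers, down to the smallest possible value $J=3$ (Theorem~\ref{thm:amp}).

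\section{Signal and Measurement Model}

{\bf Signal model}:\
The signals are the columns $\xb_j$ of $\Xb\in\mathbb R^{N\times J}$, whose rows are written $\xb^n$. For $T\subset[N]=\{1,\dots,N\}$, the matrix $\Xb_T$ consists of the rows indexed by $T$.
\begin{itemize}
\item[(S1)] The support $S$ is a uniformly random subset of $[N]$ of size $k$, and $\xb^n=0$ for $n\notin S$.
\item[(S2)] The entries of $\Xb_S$ are iid $\mathcal N(0,1)$.
\item[(S3)] As $N\to\infty$, we have $k\ge(\ln N)^{13}$, $\limsup k/N<1$ and $J\le N$.
\end{itemize}
This is the Bernoulli--Gaussian model of~\cite{KCJBY} with uncorrelated snapshots, conditioned on the size of the support. We also allow $k/N\to0$.

{\bf Measurement model}:\
The decoder sees $\vPhi\in\mathbb R^{M\times N}$ and
\[
\Yb=\vPhi\Xb+\Zb ,
\]
where $\vPhi$, $\Xb$ and $\Zb$ are independent. The columns of $\vPhi$ are $\vphi_n$, and $\vPhi_T$ consists of those indexed by $T$.
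\begin{itemize}
\item[(M1)] The entries of $\vPhi$ are iid with mean zero and variance $1/M$, and $\E\exp(M\Phi_{mn}^2/K^2)\le2$ for a constant $K\ge2$.
\item[(M2)] The entries of $\Zb$ are iid $\mathcal N(0,\sigma^2)$, where $\sigma\ge0$ may depend on $N$.
\item[(M3)] $M/k\to1$.
\end{itemize}
Condition (M3) singles out the critical case, since surplus measurements can be discarded. Condition (M1) covers Gaussian matrices, sign matrices, and the ternary matrices simulated in~\cite{KCJBY} at any fixed density. The analysis in~\cite{KCJBY} uses sparse matrices whose degrees stay bounded as $N\to\infty$. These cannot be used at $M=k$, because $\vPhi_S$ then has zero rows. If $\sigma=0$ and the nonzero rows have a known covariance $\vLambda$, whitening $\Yb$ from the right, as in~\cite{HPGMD}, gives our model with $J={\rm rank}\,\vLambda$.

Noise and missing measurements enter our results only through
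\[
\rho:=\sigma+\frac{\max\{k-M,0\}}{M}.
\]
We write $T\triangle S$ for the symmetric difference, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. An event holds with high probability (whp) if its probability tends to one. Throughout, $N$ is sufficiently large.

\section{Support Refinement}

\subsection{Derivation}

Suppose that $T$ is an estimate of $S$ with few errors. Hard thresholding pursuit~\cite{Foucart} improves such an estimate by solving least squares on $T$ and testing the residual. At $M=k$ the matrix $\vPhi_T$ is nearly square, so the solution is unstable and almost no residual is left. We therefore use ridge regression. For $\lambda>0$ let
\[
\Pb_T=\left(\Ib+\lambda^{-2}\vPhi_T\vPhi_T^\top\right)^{-1},\qquad s_T=\tr\Pb_T ,
\]
and let $\vTheta(T,\lambda)\in\mathbb R^{N\times J}$ have the rows
\begin{equation}\label{eq:theta}
\vtheta^n(T,\lambda)=
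\begin{cases}
\lambda^{-2}\,\vphi_n^\top\Pb_T\Yb, & n\in T,\\[2pt]
(M/s_T)\,\vphi_n^\top\Pb_T\Yb, & n\notin T .
\end{cases}
\end{equation}
The first line is the ridge estimate on $T$. The second correlates a column with the ridge residual $\Pb_T\Yb$. Statistics of this form are familiar from adaptive beamforming~\cite{IAA}.

The following calculation motivates the choice of $\lambda$ and is not used in the proofs. If $T$ misses the weakest fraction $x$ of the nonzero rows, their entries have mean square of order $b=x^{2/J}$. The residual has about $M\lambda$ degrees of freedom, and the entries of~\eqref{eq:theta} have error variance of order $\lambda+xb/\lambda$. This can be made much smaller than $b$ when $x\ll b$, that is, when $J>2$. The missed rows then stand out, and we can repeat the step with a smaller $\lambda$.

We aim to halve the number of errors at each step. Let $\kappa>0$ be a small constant and let $\zeta\in[1/\ln N,1]$ be a target error probability. Define
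\begin{equation}\label{eq:schedule}
L_r=\ln\frac{eN}{r},\qquad
b_r=\left(\zeta^{1/r}\frac rM\right)^{2/J},\qquad
\lambda_r=\frac{\kappa b_r}{L_r},\qquad
\tau_r=\frac{\sqrt{Jb_r}}{20}.
\end{equation}
Put $\ell=\ln(eN/M)$ and $\alpha=(\kappa/(20\ell))^{12}$, and let $r_0$ be the largest power of two not exceeding $\alpha M$. The {\em refinement} of an initial set $T$ is the result of the updates
\begin{equation}\label{eq:update}
T\ \leftarrow\ \{n\in[N]:\ \|\vtheta^n(T,\lambda_r)\|>\tau_r\},\qquad r=\frac{r_0}2,\ \frac{r_0}4,\ \dots,\ 1 .
\end{equation}
It takes $O((M+J)MN\ln M)$ arithmetic operations and does not use $k$.

\subsection{Convergence}

Upgrading a rough estimate to an exact support is a known strategy; Ndaoud and Tsybakov~\cite{NT}, for example, do so with a second, independent part of the sample. Here no measurement can be set aside, and there may be far fewer snapshots than steps. We instead bound the error of~\eqref{eq:theta} simultaneously for all sets $T$ near $S$ (Lemma~\ref{lem:step} in Appendix~A). This gives the following theorem.

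\begin{theorem}\label{thm:refine}
There are $\kappa,\beta>0$, depending only on $K$, with the following property. Assume (S1)--(S3), (M1)--(M3), $J\ge3$ and $\rho\le\lambda_1/2$. With probability at least $1-\zeta-o(1)$, the refinement returns $S$ from every initial set $T$ that satisfies
\begin{equation}\label{eq:basin}
|T\triangle S|\le\beta M\ell^{-48}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~B.
\end{proof}

The initial set may depend on the data in any way. When $k/N\to\epsilon>0$, it may contain a number of errors proportional to $N$. If
\begin{equation}\label{eq:window}
\rho=o\!\left(\frac{k^{-2/J}}{\ln N}\right),
\end{equation}
then $\zeta=\max\{1/\ln N,\ (\rho k^{2/J}\ln N)^{1/2}\}$ tends to zero and gives $\rho\le\lambda_1/2$. We use this value from now on. In the noiseless case with $M\ge k$, we have $\rho=0$ and $\zeta=1/\ln N$.

\section{Exact Recovery for MMV}

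It remains to find a set that satisfies~\eqref{eq:basin}. We use the correlation test of~\cite{DCS,GRSV,RMT},
\begin{equation}\label{eq:corr}
T=\{n:\ \|\vphi_n^\top\Yb\|^2>hJ\}.
\end{equation}
The entries of $\vphi_n^\top\Yb$ have variance close to $2$ on the support and close to $1$ elsewhere. Hence the fraction of errors decays exponentially in $J$. The test alone needs $J$ of order $\ln N$ to make no error, but it reaches~\eqref{eq:basin} much earlier.

\begin{theorem}\label{thm:main}
For every $\Gamma>2/(1-\ln2)=6.517\ldots$ there are $h\in(1,2)$ and $C\ge3$, depending only on $\Gamma$ and $K$, with the following property. Assume (S1)--(S3), (M1)--(M3) and
\begin{equation}\label{eq:J}
J\ge\Gamma\ln(N/k)+C ,
\end{equation}
and let $\hat S$ be the refinement of the set~\eqref{eq:corr}.
\begin{itemize}
\item[(a)] If $\sigma=0$ and $M\ge k$, then whp least squares on $\hat S$ returns $\Xb$ exactly.
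\item[(b)] More generally, if~\eqref{eq:window} holds, then $\hat S=S$ whp.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~C.
\end{proof}

Part~(a) is consistent with the fact that uniqueness of the sparsest solution requires $k+1$ measurements~\cite[Theorem~1]{DCS}. For a Gaussian matrix with $M=k$, every set of $k$ columns fits the data exactly. The decoder identifies $S$ from the sizes of the coefficients.

\section{Necessary Conditions}

The condition $M\ge k$ in Theorem~\ref{thm:main}(a) cannot be weakened. If $M<k$, the law of $\Xb_S$ given $(S,\vPhi,\Yb)$ is a Gaussian law with no atom, so every decoder returns $\Xb$ with probability zero. The next theorem shows that the condition in part~(b) cannot be weakened either, including its logarithm.

\begin{theorem}\label{thm:window}
Assume (S1)--(S3) and (M1)--(M3), with $M\le k$ and $J\ge3$ fixed, and let $\hat S$ be any decoder. If $\liminf\rho k^{2/J}\ln N>0$, then $\liminf\Pr(\hat S\ne S)>0$. If $\rho k^{2/J}\ln N\to\infty$, then $\Pr(\hat S\ne S)\to1$.
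\end{theorem}
\begin{proof}
See Appendix~D.
\end{proof}

Thus, for $M\le k$ and a fixed $J$ that satisfies~\eqref{eq:J}, the support can be recovered whp if and only if~\eqref{eq:window} holds, and then it can be recovered in polynomial time. Without noise, the number of measurements that may be dropped below $k$ is precisely $o(k^{1-2/J}/\ln N)$.

We turn to the number of snapshots. For $0<x<1$ let
\[
J_{\rm low}(x)=2+\frac{2x\ln x}{(1-x)\ln(1-x)} .
\]

\begin{theorem}\label{thm:snap}
Assume (S1)--(S3) and (M1)--(M3), with $\vPhi$ Gaussian and $M\le k$. If $J\le(1-\gamma)J_{\rm low}(k/N)$ for a fixed $\gamma>0$, then $\Pr(\hat S=S)\to0$ for every decoder.
\end{theorem}
\begin{proof}
See Appendix~E.
\end{proof}

Since $J_{\rm low}(x)\sim2\ln(1/x)$ as $x\to0$, condition~\eqref{eq:J} has the optimal order. As $k/N\to0$, it is within a factor $3.26$ of what any decoder needs. Moreover, (S3) keeps $J_{\rm low}(k/N)$ above and bounded away from $2$, so two snapshots never suffice at $M=k$.

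\section{Case Study: Gaussian Matrices and Few Snapshots}

The constant $C$ in~\eqref{eq:J} is large. For Gaussian $\vPhi$, fixed $J$ and $k/N\to\epsilon\in(0,1)$, we can avoid it by starting from AMP. Put $\omega=(1-\epsilon)/\epsilon$. Let $\xb\sim\epsilon\mathcal N_J(0,\Ib)+(1-\epsilon)\delta_0$ and $\vtheta=\xb+\sqrt c\,\gb$, with $\gb$ an independent standard Gaussian vector. As computed in~\cite{KCJBY}, the posterior mean of $\xb$ is
\[
\eta(\vtheta;c)=\frac{t\,\vtheta}{1+c},\qquad
t=\left[1+\omega\left(1+c^{-1}\right)^{J/2}e^{-\|\vtheta\|^2/(2c(1+c))}\right]^{-1},
\]
where $t$ is the posterior probability that $\xb\ne0$. Since $\E t=\epsilon$, the mean square error per entry is
\begin{equation}\label{eq:mmse}
\mmse(c)=\frac{\epsilon c}{1+c}+\frac{\E\left[t(1-t)\|\vtheta\|^2\right]}{J(1+c)^2}.
\end{equation}
The recursion~\eqref{eq:old} keeps only the first term. We keep both, and set $c(1)=1$ and $c(i+1)=\mmse(c(i))/\epsilon$. Starting from $\hat\Xb(1)=0$ and $\Rb(1)=\Yb$, AMP computes
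\begin{align*}
\vTheta(i)&=\hat\Xb(i)+\vPhi^\top\Rb(i),\qquad \hat\Xb(i+1)=\eta(\vTheta(i);c(i)),\\
\Rb(i+1)&=\Yb-\vPhi\hat\Xb(i+1)+\Rb(i)\,\frac1M\sum_{n=1}^N\eta'(\vtheta^n(i);c(i)),
\end{align*}
where $\eta$ acts on rows and $\eta'$ is its Jacobian, a symmetric matrix.

\begin{theorem}\label{thm:amp}
Assume (S1)--(S3) and (M1)--(M3), with $\vPhi$ Gaussian, $k/N\to\epsilon\in(0,1)$ and $J\ge3$ fixed. Suppose that
\begin{equation}\label{eq:SE}
\mmse(c)<\epsilon c\qquad\text{for all }0<c\le1 .
\end{equation}
Then there is $i=i(\epsilon,J)$ such that the refinement $\hat S$ of $\{n:\|\vtheta^n(i)\|>c(i)^{1/4}\}$ satisfies (a) and (b) of Theorem~\ref{thm:main}. Condition~\eqref{eq:SE} holds in each of the following cases:
\begin{itemize}
\item[(i)] $J\ge3+12\max\{0,\ln(562\,\omega)\}$;
\item[(ii)] $\epsilon\ge0.1$ and $J\ge16$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~F.
\end{proof}

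For $562/563\le\epsilon<1$, Theorems~\ref{thm:snap} and~\ref{thm:amp} show that the least number of snapshots for exact recovery at $M=k$ is three. At the rate $\epsilon=0.1$ simulated in~\cite{KCJBY}, we have $J_{\rm low}=6.85\ldots$, so seven snapshots are necessary and sixteen are sufficient.

We can now return to the model of~\cite{KCJBY}, in which $k$ is binomial with parameters $N$ and $\epsilon$. Let $\sigma=0$, and let $J$ be fixed and covered by Theorem~\ref{thm:amp} or larger than $\Gamma\ln(1/\epsilon)+C$. Keep at most $\lceil\epsilon N+N^{2/3}\rceil$ measurements and rescale them. The decoder does not use $k$, and the theorems hold for every sequence $k=k(N)$. They therefore hold uniformly over all $k\le M$ with $|k-\epsilon N|\le N^{2/3}$. Conditioning on $k$ gives, for every sequence $M=M(N)$,
\[
\Pr(\text{$\Xb$ is recovered exactly})=\Pr(k\le M)+o(1).
\]
The oracle itself succeeds with probability at most $\Pr(k\le M)$. This is the finite-snapshot, exact-recovery form of the criterion $\delta\ge\epsilon$, and it also describes the boundary $\delta=\epsilon$.

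\section{Conclusion}

We showed that $O(1+\ln(N/k))$ snapshots make knowledge of the support unnecessary: a polynomial-time decoder recovers the signals exactly from the $k$ measurements that the oracle needs. The main tool was a sequence of ridge regressions with decreasing regularization, analyzed uniformly over all nearby supports. For a constant number of snapshots, the decoder also has the optimal order of tolerance to noise and to missing measurements. The results are asymptotic, and the constants in~\eqref{eq:schedule} were chosen for the proofs and not for practical use. The best coefficient of $\ln(N/k)$, which for Gaussian matrices lies between $2$ and $2/(1-\ln2)$, remains open.

\section*{Appendix A}

In Appendices A--C we condition on $S$. By (S3) and (M3) we may assume $3M/4\le k\le2M$ and $M\le N$.

We use the following form of the Hanson--Wright inequality~\cite{HW}. Let $\gb$ have independent entries with mean zero, variance one and sub-Gaussian norm $O(K)$. Let $0\preceq\Bb\preceq\Ib$ be independent of $\gb$, and let $u\ge1$. With probability at least $1-2e^{-u}$,
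\begin{equation}\label{eq:HW}
|\gb^\top\Bb\gb-\tr\Bb|\le C'\left(\sqrt{u\tr\Bb}+u\right)\le\tfrac14\tr\Bb+C_0u ,
\end{equation}
where $C',C_0\ge1$ depend only on $K$. For $Q\subset[N]$ and a unit vector $\vb$, this applies to $\gb=\sqrt M\vPhi_Q\vb$. The unit sphere of $\mathbb R^{|Q|}$ has a $1/4$-net of at most $9^{|Q|}$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net~\cite[Ch.~4]{HDP}. After enlarging the constants, we obtain for $\Bb$ independent of $\vPhi_Q$ that
\begin{equation}\label{eq:HWm}
\|M\vPhi_Q^\top\Bb\vPhi_Q-(\tr\Bb)\Ib\|\le C'\left(\sqrt{u\tr\Bb}+u\right)\le\tfrac14\tr\Bb+C_0u
\end{equation}
with probability at least $1-2\cdot9^{|Q|}e^{-u}$. Put $C_1=7200\,C_0$.

\begin{lemma}\label{lem:step}
Let $1\le r\le M$ be an integer, let $L=L_r$, and suppose that
\[
\max\{2\rho,\ C_1rL/M\}\le\lambda\le1/20 .
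\]
With probability at least $1-10e^{-rL}$, for all $T,Q\subset[N]$ with $|T\triangle S|\le4r$ and $|Q|\le r$, the matrix $\vTheta=\vTheta(T,\lambda)$ satisfies
\begin{equation}\label{eq:step}
\|\vTheta_Q-\Xb_Q\|_F\le\frac12\|\Xb_Q\|_F+
\left[C_1rL\left(J\lambda+\frac{\|\Xb_{S\setminus T}\|_F^2}{M\lambda}\right)\right]^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $u=10rL$. The assumption on $\lambda$ gives
\begin{equation}\label{eq:u}
10r\le C_0u\le M\lambda/20 .
\end{equation}

{\em Step 1: a uniform event.}
Consider all pairs of disjoint sets $(A,Q)$ with $|A\triangle S|\le5r$ and $|Q|\le r$. There are at most $(eN/r)^r=e^{rL}$ sets of size at most $r$, and $A\triangle S$ is a union of five of them. Hence there are at most $e^{6rL}$ pairs. For one pair write $\Pb=\Pb_A$, $s=s_A$, $U=S\setminus(A\cup Q)$ and
\[
\Wb=\Pb(\Yb-\vPhi_Q\Xb_Q)=\Pb\vPhi_A\Xb_A+\Pb\vPhi_U\Xb_U+\Pb\Zb .
\]
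With $\bar s=\frac54s+C_0u$, we require
\begin{align}
\|M\vPhi_Q^\top\Pb\vPhi_Q-s\Ib\|&\le s/4+C_0u,\label{eq:e1}\\
\|\Pb\vPhi_A\Xb_A\|_F^2&\le J\lambda^2\bar s,\label{eq:e2}\\
\|\Pb\vPhi_U\Xb_U\|_F^2&\le\|\Xb_U\|_F^2\,\bar s/M,\label{eq:e3}\\
\|\Pb\Zb\|_F^2&\le J\sigma^2\bar s,\label{eq:e4}\\
M\|\vPhi_Q^\top\Wb\|_F^2&\le2C_0u\|\Wb\|_F^2 .\label{eq:e5}
\end{align}
Inequality~\eqref{eq:e1} is~\eqref{eq:HWm}. The other four follow from~\eqref{eq:HW}, applied to each of the $J$ columns as follows.

For~\eqref{eq:e2}, condition on $\vPhi$. The matrix $\lambda^{-2}\vPhi_A^\top\Pb^2\vPhi_A$ has the same nonzero eigenvalues as $\lambda^{-2}\Pb\vPhi_A\vPhi_A^\top\Pb=\Pb-\Pb^2$. So it lies between $0$ and $\Ib$ and has trace at most $s$. The same holds for its principal submatrix on $A\cap S$, which we take as $\Bb$, with $\gb$ a column of $\Xb_{A\cap S}$.

For~\eqref{eq:e3} and~\eqref{eq:e4}, condition on $\vPhi_A$ and $\Xb$ and take $\Bb=\Pb^2\preceq\Pb$. The randomness comes from $\vPhi_U$ and $\Zb$, respectively.

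For~\eqref{eq:e5}, note that $\Wb$ is independent of $\vPhi_Q$. If $\vb$ is a normalized column of $\Wb$, take $\gb=\sqrt M\vPhi_Q^\top\vb$ and $\Bb=\Ib$, and use $\frac54r\le C_0u$.

Since $9^r\le e^{3rL}$ and $J\le N\le e^{rL}$, the probability that some inequality fails for some pair is at most
\[
e^{6rL}(2\cdot9^r+8J)e^{-10rL}\le10e^{-rL}.
\]
From now on we assume that they all hold. The rest of the proof is deterministic.

{\em Step 2: a lower bound on the trace.}
For $n\in S$ let $q_n=\lambda^{-2}\vphi_n^\top\Pb_{S\setminus\{n\}}\vphi_n$. As in the usual derivation of the Marchenko--Pastur law, the Sherman--Morrison formula gives
\[
M-s_S=\lambda^{-2}\tr(\Pb_S\vPhi_S\vPhi_S^\top)=\sum_{n\in S}\frac{q_n}{1+q_n},
\qquad\text{so}\qquad
s_S=M-k+\sum_{n\in S}\frac1{1+q_n}.
\]
Adding one index to $A$ subtracts from $\Pb_A$ a positive semidefinite matrix of rank at most one and norm at most one. Thus it changes $s_A$ by at most one.

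Suppose that $s_S<M\lambda/4$. By~\eqref{eq:u} and by~\eqref{eq:e1} for the pair $(S\setminus\{n\},\{n\})$,
\[
M\lambda^2q_n\le\tfrac54(s_S+1)+C_0u\le M\lambda/2 .
\]
Hence $1+q_n\le1/\lambda$ for all $n\in S$, and
\[
s_S\ge k\lambda-\rho M\ge\tfrac34M\lambda-\tfrac12M\lambda=M\lambda/4,
\]
a contradiction. Therefore $s_S\ge M\lambda/4$, and every pair of Step~1 has
\begin{equation}\label{eq:s}
s\ge M\lambda/4-5r\ge M\lambda/5\ge4C_0u .
\end{equation}

{\em Step 3: signal and interference.}
For a pair $(A,Q)$ put $\Gb=(M/s)\vPhi_Q^\top\Pb\vPhi_Q$ and $\Fb=(M/s)\vPhi_Q^\top\Wb$, so that
\[
(M/s)\,\vPhi_Q^\top\Pb\Yb=\Gb\Xb_Q+\Fb .
\]
By~\eqref{eq:e1} and~\eqref{eq:s}, we have $\|\Gb-\Ib\|\le1/2$ and $\bar s\le3s/2$. Since $\sigma\le\lambda$, inequalities \eqref{eq:e2}--\eqref{eq:e4} give $\|\Wb\|_F^2\le9s(J\lambda^2+\|\Xb_U\|_F^2/M)$. Then~\eqref{eq:e5} and $M/s\le5/\lambda$ give
\begin{equation}\label{eq:F}
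\|\Fb\|_F^2\le\frac{M}{s^2}\,2C_0u\,\|\Wb\|_F^2\le\frac{C_1}{8}\,rL\left(J\lambda+\frac{\|\Xb_U\|_F^2}{M\lambda}\right).
\end{equation}

{\em Step 4: the two kinds of rows.}
If $Q\cap T=\emptyset$, take $A=T$. Then $\vTheta_Q=\Gb\Xb_Q+\Fb$, so
\[
\|\vTheta_Q-\Xb_Q\|_F\le\tfrac12\|\Xb_Q\|_F+\|\Fb\|_F .
\]
If $Q\subset T$, take $A=T\setminus Q$. From $\Pb=\Pb_T+\lambda^{-2}\Pb\vPhi_Q\vPhi_Q^\top\Pb_T$ we get
\[
\vTheta_Q=(\lambda^2\Ib+\vPhi_Q^\top\Pb\vPhi_Q)^{-1}\vPhi_Q^\top\Pb\Yb=(\mu\Ib+\Gb)^{-1}(\Gb\Xb_Q+\Fb),
\]
where $\mu=\lambda^2M/s\le5\lambda\le1/4$. Thus $\vTheta_Q-\Xb_Q=(\mu\Ib+\Gb)^{-1}(\Fb-\mu\Xb_Q)$, and $\Gb\succeq\Ib/2$ gives
\[
\|\vTheta_Q-\Xb_Q\|_F\le\tfrac12\|\Xb_Q\|_F+2\|\Fb\|_F .
\]
In both cases $U\subset S\setminus T$. For a general $Q$, apply the two bounds to $Q\setminus T$ and $Q\cap T$, and combine them by the triangle inequality in $\mathbb R^2$. The term $\frac12\|\Xb_Q\|_F$ is preserved, and the other term is at most $2\sqrt2$ times the square root of the bound~\eqref{eq:F} with $S\setminus T$ in place of $U$. This is~\eqref{eq:step}.
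\end{proof}

\section*{Appendix B}

{\em Proof of Theorem~\ref{thm:refine}}:
Take $\kappa=1/(1200C_1)$ and $\beta=\kappa^{48}/20^{52}$, so that~\eqref{eq:basin} reads $|T\triangle S|\le(\alpha/20)^4M$. Call a set $T$ {\em $r$-good} if
\[
|T\triangle S|\le2(r-1)\qquad\text{and}\qquad\|\Xb_{S\setminus T}\|_F^2\le16r\tau_r^2=rJb_r/25 .
\]
The only $1$-good set is $S$. We show that the initial set is $r_0$-good, and that the update~\eqref{eq:update} with index $r$ maps $2r$-good sets to $r$-good sets.

{\em Step 1: the schedule.}
We claim that
\begin{equation}\label{eq:claim}
\zeta^{-1/r}(r/M)^{1/3}L_r^2\le\kappa^2\qquad\text{for }1\le r\le r_0 .
\end{equation}
Put $x=r/M\le\alpha$. Then $L_r=\ell+\ln(1/x)\le12\ell x^{-1/12}$, so $x^{1/3}L_r^2\le144\ell^2\alpha^{1/6}\le\kappa^2/e$. If $r\ge\ln\ln N$, then $\zeta^{-1/r}\le e$ and~\eqref{eq:claim} follows. For smaller $r$, its left side is at most $(\ln\ln N/M)^{1/3}\ln^3(eN)$, which tends to zero by (S3).

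By~\eqref{eq:schedule}, \eqref{eq:claim} and $J\ge3$,
\begin{equation}\label{eq:key}
\frac{rL_r}{M\lambda_r}\cdot\frac{b_{2r}}{b_r}
=\frac{2^{2/J}}{\kappa}\,\zeta^{-3/(rJ)}\left(\frac rM\right)^{1-2/J}L_r^2\le2\kappa .
\end{equation}
Both $b_r$ and $\lambda_r$ increase with $r$. Hence $C_1rL_r/M\le\lambda_r$ and $2\rho\le\lambda_1\le\lambda_r\le\kappa\le1/20$. So Lemma~\ref{lem:step} applies to each pair $(r,\lambda_r)$ in~\eqref{eq:update}. There are $O(\ln N)$ such pairs and $e^{-rL_r}\le1/N$, so whp its conclusion holds for all of them.

{\em Step 2: the weak rows.}
The Chernoff bound gives $\Pr(\chi_d^2\le xd)\le(ex)^{d/2}$ for $0<x\le1$. Hence the probability that some $Q\subset S$ of size $r$ has $\|\Xb_Q\|_F^2\le rJb_r/25$ is at most
\[
\left(\frac{ek}r\right)^r\left(\frac e{25}\right)^{rJ/2}\zeta\left(\frac rM\right)^r
\le\zeta\left[2e\left(\frac e{25}\right)^{3/2}\right]^r\le\zeta2^{-r}.
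\]
So, with probability at least $1-\zeta$,
\begin{equation}\label{eq:weak}
\|\Xb_Q\|_F>4\tau_r\sqrt r\qquad\text{for all }Q\subset S\text{ with }1\le|Q|=r\le r_0 .
\end{equation}
Also, $\sum_{n\in S}\|\xb^n\|^4$ has mean $k(J^2+2J)\le\frac53kJ^2$ and variance $O(kJ^4)$. It is therefore at most $2MJ^2$ whp. We now assume all the events of Steps~1 and~2.

{\em Step 3: the initial set.}
By (S3), $r_0\ge\alpha M/2$ is at least a constant times $\ln N$. Thus $\zeta^{1/r_0}\ge1/2$ and $b_{r_0}\ge\alpha/4$. If $T$ satisfies~\eqref{eq:basin}, then $|T\triangle S|\le2(r_0-1)$, and the Cauchy--Schwarz inequality gives
\[
\|\Xb_{S\setminus T}\|_F^2\le\left[(\alpha/20)^4M\cdot2MJ^2\right]^{1/2}\le\frac{JM\alpha^2}{200}\le\frac{r_0Jb_{r_0}}{25}.
\]
So $T$ is $r_0$-good.

{\em Step 4: one update.}
Let $T$ be $2r$-good, let $\vTheta=\vTheta(T,\lambda_r)$, and let $T'$ be the updated set. Since $\|\Xb_{S\setminus T}\|_F^2\le rJb_{2r}$, inequality~\eqref{eq:key} bounds the bracket in~\eqref{eq:step} by
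\[
C_1rJb_r(\kappa+2\kappa)=rJb_r/400=r\tau_r^2 .
\]
Hence
\begin{equation}\label{eq:acc}
\|\vTheta_Q-\Xb_Q\|_F\le\tfrac12\|\Xb_Q\|_F+\tau_r\sqrt r\qquad\text{whenever }|Q|\le r .
\end{equation}
A set $Q\subset T'\setminus S$ of size $r$ would have $\Xb_Q=0$ and $\|\vTheta_Q\|_F>\tau_r\sqrt r$, contrary to~\eqref{eq:acc}. So $|T'\setminus S|\le r-1$.

A set $Q\subset S\setminus T'$ of size at most $r$ has $\|\vTheta_Q\|_F\le\tau_r\sqrt r$, so~\eqref{eq:acc} gives $\|\Xb_Q\|_F\le4\tau_r\sqrt r$. By~\eqref{eq:weak}, its size is not $r$. Hence $|S\setminus T'|\le r-1$, and we may take $Q=S\setminus T'$ to get $\|\Xb_{S\setminus T'}\|_F^2\le16r\tau_r^2$. So $T'$ is $r$-good. \qed

\section*{Appendix C}

{\em Proof of Theorem~\ref{thm:main}}:
We first prove (b). Note that $\sigma\to0$ by~\eqref{eq:window}. Let $\psi(x)=(x-1-\ln x)/2$. Since $\Gamma\psi(2)>1$, we can fix $1<h_0<h<h_1<2$ with $\Gamma\psi(h_0)>1$. Put
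\[
a=\min\{\psi(h_0)-1/\Gamma,\ \psi(h_1/2)\}>0 .
\]

Given $\vPhi$, the columns of $\vPhi^\top\Yb$ are iid $\mathcal N(0,\Vb)$, with $\Vb=\vPhi^\top(\vPhi_S\vPhi_S^\top+\sigma^2\Ib)\vPhi$. For $|Q|=2$, the principal submatrix of $\Vb$ on $Q$ is
\[
\vPhi_Q^\top\Bb_Q\vPhi_Q+\vPhi_Q^\top\vPhi_{Q\cap S}\vPhi_{Q\cap S}^\top\vPhi_Q,
\qquad \Bb_Q=\vPhi_{S\setminus Q}\vPhi_{S\setminus Q}^\top+\sigma^2\Ib .
\]
We apply~\eqref{eq:HWm} three times. With the set $S$, $\Bb=\Ib$ and $u=3k$, it gives $\|\vPhi_S\|=O(1)$ whp, and so $\|\Bb_Q\|=O(1)$. With $\Bb=\Ib$ and $u=3\ln N$, it gives $\vPhi_Q^\top\vPhi_Q=\Ib+o(1)$ whp, uniformly over $|Q|=2$, and so $\tr\Bb_Q/M=1+o(1)$. With $\Bb=\Bb_Q/\|\Bb_Q\|$ and $u=3\ln N$, it then gives $\vPhi_Q^\top\Bb_Q\vPhi_Q=\Ib+o(1)$ in the same sense. Thus whp, uniformly in the indices,
\[
V_{nn}=2+o(1)\ \ (n\in S),\qquad V_{nn}=1+o(1)\ \ (n\notin S),\qquad V_{nq}=o(1)\ \ (n\ne q).
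\]

Condition on such a $\vPhi$, and let $T$ be the set~\eqref{eq:corr}. The statistic $\|\vphi_n^\top\Yb\|^2$ is distributed as $V_{nn}\chi_J^2$. The Chernoff bounds and $N/k\le e^{J/\Gamma}$ give
\[
\E|T\triangle S|\le Ne^{-J\psi(h_0)}+ke^{-J\psi(h_1/2)}\le2ke^{-aJ}.
\]
We claim that $|T\triangle S|\le2ke^{-aJ/2}$ whp. By passing to subsequences, we may assume that $J\to\infty$ or that $J$ is constant. In the first case Markov's inequality proves the claim. In the second case $N=O(k)$ by~\eqref{eq:J}. The joint law of any two rows of $\vPhi^\top\Yb$ is then within $o(1)$ of a product law in total variation, uniformly in the pair. So $|T\triangle S|$ has variance $o(k^2)$, and Chebyshev's inequality proves the claim.

By~\eqref{eq:J},
\[
2ke^{-aJ/2}\le2k(k/N)^{a\Gamma/2}e^{-aC/2}.
\]
The function $x^{a\Gamma/2}\ln^{48}(e/x)$ is bounded on $(0,1]$, so the right side is at most $\beta M\ell^{-48}$ when $C=C(\Gamma,K)$ is large enough. Theorem~\ref{thm:refine} now proves (b).

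For (a), we have $\rho=0$, so $\hat S=S$ whp. A $k\times k$ matrix with iid entries as in (M1) is singular with probability exponentially small in $k$~\cite{RV}. Hence $\vPhi_S$ has full column rank whp, and least squares on $S$ returns $\Xb_S$. \qed

\section*{Appendix D}

{\em Proof of Theorem~\ref{thm:window}}:
We reveal all but one element of the support and use Fano's inequality, in the spirit of~\cite{RMT}. The hidden element will be a weak row. The hypotheses imply $M\rho/\ln N\to\infty$.

{\em Step 1: the interference.}
Let $\Ab$ consist of $k-1$ fixed columns of $\vPhi$, and let $\vSigma=\Ab\Ab^\top+\sigma^2\Ib$. We claim that whp $\vSigma$ is invertible and
\begin{equation}\label{eq:q}
q:=\tr\vSigma^{-1}/M\le4/\rho .
\end{equation}
Let $\ab_m^\top$ be the $m$th row of $\Ab$, and let $\Ab_m$ consist of the other rows. If $\sigma>0$, the Schur complement formula gives
\[
1/(\vSigma^{-1})_{mm}=\sigma^2+\ab_m^\top\Hb_m\ab_m,\qquad
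\Hb_m=\sigma^2(\Ab_m^\top\Ab_m+\sigma^2\Ib)^{-1},
\]
and
\[
\tr\Hb_m\ge\sigma^2\tr(\Ab^\top\Ab+\sigma^2\Ib)^{-1}=k-1-M+\sigma^2Mq .
\]
If $\sigma=0$, let $\Hb_m$ be the projector onto $\ker\Ab_m$, so that $\tr\Hb_m\ge k-M=M\rho$. In both cases~\eqref{eq:HW} shows that whp
\[
M\ab_m^\top\Hb_m\ab_m\ge\tfrac34\tr\Hb_m-2C_0\ln N\qquad\text{for all }m .
\]
For $\sigma=0$, this says that every row is at positive distance from the span of the others. So $\vSigma$ is invertible, and the formula for $(\vSigma^{-1})_{mm}$ holds in this case too. Since $q\le\max_m(\vSigma^{-1})_{mm}$, we get
\[
\frac1q\ge\frac34\left(\frac{k-M}M+\sigma^2q\right)-o(\rho).
\]
Add $1/q$ to both sides and use $\sigma^2q+1/q\ge2\sigma$. This gives $2/q\ge\frac34\rho-o(\rho)$, which proves~\eqref{eq:q}.

{\em Step 2: a planted weak row.}
Fix $\gamma\in(0,1/2)$, and put $w=\gamma\rho\ln N$ and $p=\Pr(\chi_J^2\le w)$. Define a new law $\Pr'$ by choosing $n^*$ uniformly in $S$ and conditioning the row $\vb=\xb^{n^*}$ on $\|\vb\|^2\le w$. Reveal $S'=S\setminus\{n^*\}$ and $\vb$ to the decoder. Then $n^*$ is uniform on $N-k+1$ values. Given $n^*=n$, the matrix $\Yb$ is Gaussian with mean $\vphi_n\vb$, and its columns are independent with covariance $\vSigma$, formed from $\Ab=\vPhi_{S'}$.

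The Kullback--Leibler divergence of this law from its centered version is $\frac12\|\vb\|^2\vphi_n^\top\vSigma^{-1}\vphi_n$. On the event~\eqref{eq:q}, which depends only on $\vPhi_{S'}$, its expectation over $\vphi_n$ is at most $wq/2\le2\gamma\ln N$. The average of these divergences bounds the mutual information between $n^*$ and $\Yb$. Fano's inequality therefore gives
\[
{\Pr}'(\hat S=S)\le\frac{2\gamma\ln N+\ln2}{\ln(N-k+1)}+o(1)=2\gamma+o(1).
\]

{\em Step 3: the original law.}
Let $B$ be the number of $n\in S$ with $\|\xb^n\|^2\le w$. Under $\Pr$ it is binomial with parameters $k$ and $p$. The law of $(S,\Xb,\vPhi,\Zb)$ under $\Pr'$ has density $B/(kp)$ with respect to $\Pr$, and this density has second moment at most $1+1/(kp)$. By the Cauchy--Schwarz inequality,
\[
\Pr(\hat S\ne S)\ge\frac{(1-2\gamma-o(1))^2}{1+1/(kp)} .
\]
For a constant $c_J>0$ we have $kp\ge c_J\min\{k,(\gamma\rho k^{2/J}\ln N)^{J/2}\}$. Taking $\gamma=1/4$ proves the first assertion. Under the second hypothesis $kp\to\infty$ for every $\gamma$, and letting $\gamma\to0$ proves the second. \qed

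\section*{Appendix E}

{\em Proof of Theorem~\ref{thm:snap}}:
A decoder can discard measurements, rescale and add noise, so it suffices to treat $M=k$ and $\sigma=0$. Given $\vPhi$, let $p_S$ be the density of $\Yb$ when the support is $S$. Let $p_0$ be the density of $J$ independent $\mathcal N(0,\Bb)$ columns, where $\Bb=(k/N)\vPhi\vPhi^\top$. Put $D=\ln(p_S(\Yb)/p_0(\Yb))$. The decoding regions are disjoint and $p_S\le e^xp_0$ on $\{D\le x\}$. This gives the Verd\'u--Han bound~\cite{VH}
\begin{equation}\label{eq:VH}
\Pr(\hat S=S)\le\Pr(D>x)+e^x\binom Nk^{-1}\qquad\text{for every }x .
\end{equation}
Let $\Delta=(N-k)\ln\frac N{N-k}$. By (S3), $\Delta\ge k(1-k/N)$ is at least a constant times $k$. Stirling's formula gives
\begin{equation}\label{eq:binom}
\ln\binom Nk=k\ln\frac Nk+\Delta+O(\ln k)=\frac{\Delta}2J_{\rm low}(k/N)+O(\ln k).
\end{equation}

Since $\vPhi_S$ is square and almost surely invertible,
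\[
D=\frac J2\ln\frac{\det\Bb}{\det(\vPhi_S\vPhi_S^\top)}+\frac12\sum_{j=1}^J\left(\yb_j^\top\Bb^{-1}\yb_j-\|\xb_j\|^2\right).
\]
By the Bartlett decomposition, $\det(k\vPhi\vPhi^\top)$ is distributed as $\prod_{d=N-k+1}^N\chi_d^2$, and $\det(k\vPhi_S\vPhi_S^\top)$ as $\prod_{d=1}^k\chi_d^2$. Since $\E|\ln(\chi_d^2/d)|=O(d^{-1/2})$, the logarithm of the ratio of determinants equals
\[
k\ln\frac kN+\ln\binom Nk=\Delta+O(\ln k)
\]
up to an error of mean absolute value $O(\sqrt k)$.

Next, $\vPhi^\top(\vPhi\vPhi^\top)^{-1}\vPhi$ projects onto a uniformly random $k$-dimensional subspace, independent of $\xb_j$. Thus $\yb_j^\top\Bb^{-1}\yb_j=(N/k)\xi_j\|\xb_j\|^2$, where $\xi_j$ is ${\rm Beta}(k/2,(N-k)/2)$ and independent of $\xb_j$. The factor $(N/k)\xi_j$ has mean one and variance at most $2/k$. So each term of the sum in $D$ has mean absolute value at most $\sqrt{2k}$.

Altogether $\E|D-J\Delta/2|=O(J\sqrt k)$. Take $x=(1-\gamma/2)J_{\rm low}(k/N)\Delta/2$. The first term of~\eqref{eq:VH} tends to zero by Markov's inequality, and the second by~\eqref{eq:binom}. \qed

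\section*{Appendix F}

{\em Proof of Theorem~\ref{thm:amp}}:
We use state evolution for AMP with matrix iterates~\cite{JM}, in the form of~\cite[Theorem~1]{TV} with the residual as output function and zero initialization. It applies when $\vPhi$ is iid Gaussian, $M/N\to\delta>0$, the empirical laws of the rows of $\Xb$ and $\Zb$ converge in the $2$-Wasserstein distance, the denoisers are Lipschitz, continuously differentiable and nonconstant, and the first effective noise covariance is positive definite. It states that, for fixed $i$, the empirical law of the rows of $(\Xb,\vTheta(i)-\Xb)$ converges in that distance to the law of a signal row and an independent centered Gaussian vector. When the noise vanishes in the limit, the covariance of this vector is $1/\delta$ times the second moment matrix of the preceding estimation error.

Here $\delta=\epsilon$ and $\sigma\to0$. The denoiser is Lipschitz, because
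\[
\eta'(\vtheta;c)=\frac{t\,\Ib}{1+c}+\frac{t(1-t)\,\vtheta\vtheta^\top}{c(1+c)^2}
\]
and $1-t$ decays exponentially in $\|\vtheta\|^2$. By rotational symmetry the covariance at step $i$ is $c(i)\Ib$. Hence $\|\vTheta(i)-\Xb\|_F^2/N\to Jc(i)$ in probability. By~\eqref{eq:SE}, the sequence $c(i)$ decreases. A positive limit would violate~\eqref{eq:SE}, by continuity of $\mmse$, so $c(i)\to0$.

Let $c=c(i)$ and let $T$ be the initial set in the theorem. If $n\in T\triangle S$, then either $\|\vtheta^n(i)-\xb^n\|\ge c^{1/4}$, or $n\in S$ and $\|\xb^n\|\le2c^{1/4}$. So whp
\[
|T\triangle S|/N\le J\sqrt c+\Pr(\chi_J^2\le4\sqrt c)+o(1).
\]
Since $M/N$ and $\ell$ have positive finite limits, a large fixed $i$ gives~\eqref{eq:basin}. Theorem~\ref{thm:refine} proves (b), and (a) follows as in Appendix~C.

It remains to verify~\eqref{eq:SE} in the two cases. Let $f_v$ be the density of $\mathcal N_J(0,v\Ib)$, and put $F_1=\epsilon f_{1+c}$ and $F_0=(1-\epsilon)f_c$. Then $t=F_1/(F_0+F_1)$ and
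\[
\E\left[t(1-t)\|\vtheta\|^2\right]=\int\frac{F_0F_1}{F_0+F_1}\,\|\vtheta\|^2\,d\vtheta .
\]
For $0<\nu<1$, the weighted inequality of arithmetic and geometric means gives
\[
\frac{F_0F_1}{F_0+F_1}\le\nu^\nu(1-\nu)^{1-\nu}F_0^\nu F_1^{1-\nu}=\nu^\nu(1-\nu)^{1-\nu}\,\epsilon\,\omega^\nu g(c)^{J/2}f_v ,
\]
where
\[
v=\frac{c(1+c)}{c+\nu},\qquad g(c)=\frac{c^{1-\nu}(1+c)^\nu}{c+\nu}\le1 .
\]
Insert this in~\eqref{eq:mmse} and use $\int\|\vtheta\|^2f_v=Jv$. We find that $\mmse(c)<\epsilon c$ whenever
\begin{equation}\label{eq:H}
H(c):=\nu^\nu(1-\nu)^{1-\nu}\,\omega^\nu\,\frac{g(c)^{J/2}}{c(c+\nu)}<1 .
\end{equation}
The function $g$ is increasing, since $(\ln g)'=\frac{1-\nu}c+\frac\nu{1+c}-\frac1{c+\nu}>0$ by convexity of $1/x$.

For (i), take $\nu=1/3$. For $0<c\le1$,
\[
\frac{g(c)^{3/2}}{c(c+1/3)}=\frac{(1+c)^{1/2}}{(c+1/3)^{5/2}}<3^{5/2},\qquad g(c)^3\le g(1)^3=\frac{27}{32}.
\]
Since $\frac12\ln\frac{32}{27}>\frac1{12}$, it follows that
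\[
H(c)^3<\frac4{27}\,3^{15/2}\,\omega\left(\frac{27}{32}\right)^{(J-3)/2}\le562\,\omega\,e^{-(J-3)/12}\le1 .
\]

For (ii), take $\nu=1/2$ and $z=1/(2c+1)$, so that $g(c)^2=1-z^2$. Using $\omega\le9$, $J\ge16$ and $1+z\le z^2+5/4$, we get
\[
H(c)=2\sqrt\omega\,z^2(1+z)(1-z^2)^{J/4-1}\le6z^2\left(z^2+\tfrac54\right)(1-z^2)^3 .
\]
The five numbers $\frac52z^2$, $\frac12(z^2+\frac54)$, $1-z^2$, $1-z^2$, $1-z^2$ have mean $29/40$. Their product is at most $(29/40)^5$, so $H(c)\le\frac{24}5(29/40)^5<0.97$. This proves~\eqref{eq:H} in both cases. \qed

\end{document}
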